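# How far emergent simplicity can go

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kjos-Hanssen (2023) observed that a power $w^k$ of a primitive word of length $n$ can have nondeterministic automatic complexity below $n$, and proved that this cannot happen when $k\ge n$. We find the true range of the effect. As $n\to\infty$, the least complexity of such a power is $(1+o(1))\min\{n,kn^{1-1/k}\}$, uniformly in $k\ge2$. For large $k$, the effect first occurs at length $n=(1+O(1/k))k^k$. For words of maximal complexity it stops exactly at the fourth power. Their squares and cubes can have complexity $(1/2+o(1))n$ and $(3/4+o(1))n$ along an infinite sequence of lengths, even over two letters, and these constants are optimal.

## 1 Introduction

In this article we determine how often a word must be repeated before a single cycle becomes the smallest automaton for it. The question comes from Kjos-Hanssen (2023) [7], where powers of words supply pairs at maximal distance in a Jaccard-type metric.

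Automatic complexity is due to Shallit and Wang (2001) [8]. We use the nondeterministic version with unique acceptance.

**Definition 1 ([5, 8]).** For a word $x$, let $A_N(x)$ be the least number of states of an NFA that accepts $x$ and has exactly one accepting walk of length $|x|$. Let $A(x)$ be the corresponding number for complete DFAs.

**Theorem 1 (Hyde [5]).** Every word $x$ satisfies $A_N(x)\le\lfloor |x|/2\rfloor+1$.

**Definition 2.** A nonempty word is *maximal* if it attains this bound, and *primitive* if it is not an integer power of a shorter word. Let $\mu_k(n)$ be the least value of $A_N(w^k)$ over primitive words $w$ of length $n$, over any alphabet.

A cycle shows that $A_N(w^k)\le|w|$. In particular, maximal words are primitive. The cycle need not be optimal: $w=0001000$ is maximal, yet $A_N(w^2)=6$. In [7] this is called *emergent simplicity*, and it is limited by the theorem that $\mu_n(n)=n$. We know of no published improvement of that exponent. We prove the following.

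- If $k\ge26$ or $n\ge26^k$, then $\mu_k(n)\ge\min\{n,kn^{1-1/k}\}$. For $k\ge 2$, the word $0^{n-1}1$ attains this bound asymptotically.
- For large $n$, the exponent $n$ in [7] can be replaced by the least $k$ with $k^k\ge n$, which is asymptotic to $\ln n/\ln\ln n$. This is within $1$ of the best possible exponent.
- For maximal words the best exponent is exactly $4$. The optimal asymptotic lower bounds for their squares and cubes are $n/2$ and $3n/4$.

The exchange arguments that we use originate in [8, 5]. The cycle structure of a uniquely accepting walk was described by Beros, Kjos-Hanssen, and Yogi (2019) [1] and by Kjos-Hanssen (2021) [6], and we reprove the parts that we need. The latter paper notes that the cycle lengths satisfy a uniquely solvable linear equation, and deduces that they are distinct. We draw from this equation a product bound that is essentially sharp. Chains of cycles were already used in [8, Theorem 17] to prove $A(a_1^n\cdots a_k^n)=O(n^{1-1/k})$ for fixed $k$. A different choice of cycle lengths gives us the optimal constant and allows $k$ to grow.

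## 2 Rigid walks

Walks are sequences of edges, and positions in a word are numbered from $0$. A walk of length $N$ occupies a state at each *time* $0,\dots,N$. It reads position $t$ between times $t$ and $t+1$.

**Definition 3.** A walk is *rigid* if, in the automaton formed by its own states and edges, no other walk has the same start, end, and length.

Thus $A_N(x)$ is the least number of states of a rigid walk reading $x$. A rigid walk has no parallel edges, and its subwalks are rigid. In particular, $A_N(w^k)$ is nondecreasing in $k$.

**Lemma 1 (cf. [1, 6]).** For a rigid walk there are disjoint simple cycles $C_1,\dots,C_m$, of lengths $c_i$, and time intervals $I_1,\dots,I_m$ such that:

1. the walk follows $C_i$ during $I_i$, and visits no state of $C_i$ at any other time;
2. $\ell_i:=|I_i|>2c_i$;
3. every state outside these cycles is visited at most twice.

We call the cycles $C_i$ and intervals $I_i$ *heavy*, and the remaining states *light*.

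*Proof.* Consider three consecutive visits to a state $p$. Exchanging the two closed walks between them must leave the walk unchanged, so these closed walks are equal. They are simple cycles. Otherwise we could delete a closed subwalk avoiding $p$ from the first and double it in the second, which would move the middle visit.

So if $p$ is visited at least three times, the walk follows one simple cycle $C(p)$ from the first visit to the last. Extend this stretch to a maximal interval $I$ during which the walk follows $C(p)$. Each state $p'$ of $C(p)$ is visited at least twice in $I$. If $p'$ has a third visit, then $C(p')=C(p)$. In either case all visits to $p'$ lie in $I$.

Finally, two such cycles with a common state coincide, since both are traced between consecutive visits to that state. ∎

**Lemma 2.** Let $T\subseteq\{1,\dots,m\}$, let $j\in T$, and suppose that $g$ divides $c_i$ for all $i\in T$. Then
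$$\prod_{i\in T\setminus\{j\}}\frac{\ell_i}{c_i}\le\frac{c_j}{g},\qquad\text{and hence}\qquad\prod_{i\in T}\frac{\ell_i}{c_i}\le\frac{\ell_j}{g}.$$

*Proof.* Let $b_i=\lceil\ell_i/c_i\rceil$. After entering $C_i$, the walk makes $b_i-1$ full turns of it. Consider the sums $\sum_{i\in T\setminus\{j\}}y_ic_i$ with $0\le y_i<b_i$.

Suppose that two vectors $y$ give congruent sums modulo $c_j$. Subtracting them in the appropriate order gives a nontrivial relation $\sum_{i\in T}z_ic_i=0$ with $z_j\ge0$ and $|z_i|<b_i$ for $i\ne j$. Changing the number of turns of each $C_i$ by $z_i$ then contradicts rigidity.

So the sums are distinct modulo $c_j$. They are multiples of $g$, whence $\prod_{i\in T\setminus\{j\}}b_i\le c_j/g$. ∎

## 3 A lower bound for powers

**Theorem 2 (Fine and Wilf [4]).** A word with periods $a$ and $b$ and length at least $a+b-\gcd(a,b)$ has period $\gcd(a,b)$.

Let $w$ be primitive of length $n$. Its cyclic shifts are also primitive. By Theorem 2, a factor of $w^k$ with a period $g<n$ therefore has length at most $n+g-2$. So a rigid walk for $w^k$ with fewer than $n$ states satisfies
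$$\ell_i\le n+c_i-1.\tag{1}$$
We also use the following form of $\ln u\le u-1$, valid for $\ell,c,\beta>0$:
$$\ell\ln(\ell/c)\ge(1+\ln\beta)\ell-\beta c.\tag{2}$$

We begin with a bound that has no largeness assumption.

**Theorem 3.** If $k\ge2$ and $n\le(k-1)^{k-1}$, then $\mu_k(n)=n$.

*Proof.* Suppose that $w$ is primitive of length $n$ and that a rigid walk for $w^k$ has $q<n$ states. Let $C=\sum c_i<n$ and $\ell_i'=\ell_i-c_i$. By (1), $c_i<\ell_i'<n$. Lemma 2 gives $\prod(\ell'_i/c_i)<n$, so $\sum\ell_i'\ln(\ell_i'/c_i)<n\ln n$.

The light states account for at most $2(q-C)$ times, so $\sum\ell_i'\ge(k-2)n+C$. Apply (2) with $\beta=k-1$:
$$n\ln n>(1+\ln\beta)\bigl((k-2)n+C\bigr)-\beta C\ge n\beta\ln\beta.$$
For the last step, the middle expression is nonincreasing in $C$, so we may replace $C$ by $n$. Thus $n>(k-1)^{k-1}$. ∎

For the sharp bound we must keep the full lengths $\ell_i$, which can exceed $n$. The next proof shows that any such excess forces a compensating gain in Lemma 2.

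**Lemma 3.** Let $w$ be primitive of length $n$, and take a rigid walk for $w^k$ with fewer than $n$ states. Let $T=\{i:\ell_i>6c_i\}$. Then
$$\sum_{i\in T}\ell_i\ln(\ell_i/c_i)\le n\ln n.$$

*Proof.* If $\ell_i\le n$ for all $i\in T$, this follows from Lemma 2. Otherwise, let $x$ be the word read during some $I_j$ with $j\in T$ and $\ell_j>n$, and let $g$ be its least period. Since $x$ begins with a cyclic shift $\tilde w$ of $w$, we have $g\ge2$. Also $6g\le|x|\le n+g-2$, so $g<n/5$ and $n\ge12$.

We claim that each $i\in T$ with $\ell_i>3g$ satisfies $g\mid c_i$ and $\ell_i<n+g$. Let $x'$ be the word read during $I_i$. It is a factor of a power of $\tilde w$, and $|x'|<2n$ by (1). So $x'$ and $x$ have a common factor of length at least
$$|x'|/2=|x'|/6+|x'|/3\ge c_i+g.$$
This factor has period $g'=\gcd(c_i,g)$ by Theorem 2. It contains a full period of each of $x$ and $x'$, so both words have period $g'$. Hence $g'=g$, and the claim follows.

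Next we show that
$$\prod_{i\in T}\frac{\ell_i}{c_i}\le\frac{3n}5.$$
If some $i\in T$ has $\ell_i\le3g$, Lemma 2 bounds the product by $3g<3n/5$. Otherwise $g$ divides every $c_i$ with $i\in T$, and Lemma 2 bounds it by $(n+g)/g\le n/2+1\le3n/5$.

By the claim and Lemma 2, the product over just those $i\in T$ with $\ell_i>n$ is at most $(n+g)/g$. Splitting each such $\ell_i$ as $n+(\ell_i-n)$, we obtain
$$\sum_{i\in T}\ell_i\ln\frac{\ell_i}{c_i}\le n\ln\frac{3n}5+g\ln\Bigl(1+\frac ng\Bigr)\le n\ln n+n\Bigl(\ln\frac35+\frac{\ln6}5\Bigr)<n\ln n.$$
Here we used that $g\ln(1+n/g)$ increases with $g$. ∎

**Theorem 4.** If $k\ge26$ or $n\ge26^k$, then $\mu_k(n)\ge\min\{n,kn^{1-1/k}\}$.

*Proof.* Suppose that $w$ is primitive of length $n$ and that a rigid walk for $w^k$ has $q<\min\{n,kn^{1-1/k}\}$ states. Then $\beta:=kn/q>\max\{k,n^{1/k}\}\ge26$.

Let $T$ be as in Lemma 3, and let $s=q-\sum_{i\in T}c_i$. The $s$ states outside the cycles indexed by $T$ account for at most $6s$ times. By Lemma 3 and (2),
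$$n\ln n\ge(1+\ln\beta)(kn-6s)-\beta(q-s)=kn\ln\beta+s(\beta-6-6\ln\beta).$$
The last term is nonnegative for $\beta\ge26$. So $n\ge\beta^k$, a contradiction. ∎

**Remark 1.** The distance $J(x,y)$ of [7] equals $1$ whenever $A_N(x\#y)=A_N(x)A_N(y)>1$, where $x\#y$ is the word of pairs $(x_t,y_t)$. If $u$ and $v$ are primitive with coprime lengths $a,b\ge2$, then $u^b\#v^a$ is primitive. Theorem 3 therefore gives $J(u^{bk},v^{ak})=1$ as soon as $(k-1)^{k-1}\ge ab$.

## 4 A matching construction

The cycle lengths below are close relatives of the generators of generalized repunit numerical semigroups [2].

**Lemma 4.** Let $k\ge2$ and $b_1,\dots,b_k\ge2$ be integers, and let $a\in\{0,1\}$. Put $B=\prod b_i$ and $\Delta=B-a$. Suppose that positive integers $c_1,\dots,c_k$ satisfy $\gcd(c_1,\Delta)=1$ and
$$b_ic_i=\Delta+c_{i+1}\quad(1\le i\le k),\qquad\text{where }c_{k+1}=ac_1.$$
If $n\le b_ic_i$ for all $i$, then $A_N((0^{n-1}1)^k)\le1+\sum_{i=1}^k c_i$.

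*Proof.* Write $V(y)=\sum y_ic_i$ for $y\in\mathbb N^k$, and let $y^*=(b_1-1,\dots,b_k-1)$. We first show that $V(y)=V(y^*)$ implies $y=y^*$.

While some $y_i\ge b_i$, perform a carry: subtract $b_i$ from $y_i$ and add $1$ to $y_{i+1}$, or add $a$ to $y_1$ if $i=k$. Each carry lowers $V$ by $\Delta$, so the process ends at some $y'\le y^*$. Modulo $\Delta$ we have $V(y')\equiv c_1\nu$, where
$$\nu=\sum_i y_i'\,b_1\cdots b_{i-1}\in[0,B-1]$$
is the number with mixed-radix digits $y'$. Hence $\nu\equiv B-1\pmod\Delta$. So either $y'=y^*$, or $a=1$ and $y'=0$. The latter is impossible, because for $a=1$ a carry never produces $0$. Thus $y'=y^*$, no carry took place, and $y=y^*$.

It follows that every $t\le y^*$ is also determined by $V(t)$, since we can add $y^*-t$ to any competing vector.

Now take cycles of lengths $c_1,\dots,c_k$, with all edges labeled $0$. From the state $n-1$ steps after the entry of each cycle, draw an edge labeled $1$ to the entry of the next cycle. For the last cycle, this edge goes to a new final state. Start at the entry of the first cycle.

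An accepting walk is determined by its vector $y$ of full turns, and its length is a constant plus $V(y)$. The walk reading $(0^{n-1}1)^k$ has $y_i=\lfloor(n-1)/c_i\rfloor\le b_i-1$, so it is rigid. ∎

**Theorem 5.** If $k\ge2$ and $b=\lfloor n^{1/k}\rfloor\ge4$, then
$$A_N\bigl((0^{n-1}1)^k\bigr)\le\left\lceil\frac{kn}{b-3}\right\rceil.$$

*Proof.* Choose the least $j\in\{0,\dots,k\}\setminus\{k-1\}$ with $B:=b^{k-j}(b+1)^j\ge n$. Then $B\le n(1+1/b)^2$. Let $j$ of the $b_i$ equal $b+1$ and the others equal $b$. If both values occur, arrange that $b_k=b_{k-1}=b$ and $b_{k-2}=b+1$.

Take $a=0$ and
$$c_i=\sum_{l=i}^k\frac{B}{b_i\cdots b_l}.$$
Then $b_ic_i=B+c_{i+1}\ge n$. The number $c_1=1+b_k+b_kb_{k-1}+\cdots$ is congruent to $1$ modulo $b_k$. If both values occur, then also $c_1\equiv1+b+b^2\equiv1\pmod{b+1}$. So Lemma 4 applies, and the result follows from
$$\sum_{i=1}^k c_i<\frac{kB}{b-1}\le\frac{kn(b+1)^2}{b^2(b-1)}<\frac{kn}{b-3}.\qquad∎$$

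**Theorem 6.** For every $k\ge3$ there is an $n\le(1+3/k)k^k$ with $A_N((0^{n-1}1)^k)<n$.

*Proof.* Take $a=1$, $b_1=k+1$, and $b_2=\dots=b_k=k$. Let $r_i=(k^i-1)/(k-1)$ and $S=r_k+r_{k-1}$, so that
$$\Delta=k^k+k^{k-1}-1=(k-1)S+1.$$
Put $c_i=S-r_{i-2}$ for $2\le i\le k+1$, and $c_1=c_{k+1}=r_k$.

The equations of Lemma 4 follow from $r_{i-1}=kr_{i-2}+1$ and $kr_k-r_{k-1}=\Delta$. Coprimality follows from $k\Delta=(k+1)k^k-k\equiv1\pmod{r_k}$.

The least of the numbers $b_ic_i$ is $n:=\Delta+r_k=kS+1-r_{k-1}$, which is at most $(1+3/k)k^k$. Finally,
$$1+\sum_{i=1}^k c_i=1+kS-\sum_{i=0}^{k-1}r_i=n-\sum_{i=0}^{k-2}r_i<n.\qquad∎$$

For example, $k=3$ gives cycles of lengths $13,17,16$, and $A_N((0^{47}1)^3)\le47$.

**Corollary 1.**

1. As $n\to\infty$, we have $\mu_k(n)=(1+o(1))\min\{n,kn^{1-1/k}\}$ uniformly in $k\ge2$.
2. For $k\ge26$, the least $n$ with $\mu_k(n)<n$ satisfies $k^k<n\le(1+3/k)k^k$.
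3. Let $n>25^{25}$, and let $k_0$ be least with $k_0^{k_0}\ge n$. The least $k$ with $\mu_k(n)=n$ is $k_0-1$ or $k_0$.

*Proof.* For (1), the number $\beta=\max\{k,n^{1/k}\}$ tends to infinity, because $\beta^\beta\ge n$. Theorem 4 gives the lower bound. The upper bound comes from the single cycle if $\beta=k$, and from Theorem 5 otherwise.

Part (2) combines Theorems 4 and 6.

For (3), Theorem 4 gives $\mu_{k_0}(n)=n$. For $k=k_0-2\ge24$ we have $n>(k+1)^{k+1}>e^3(k+1)^k>(k+4)^k$. So Theorem 5 gives $\mu_k(n)\le\lceil kn/(k+1)\rceil<n$. ∎

**Remark 2.** The same proofs determine the constant in the bound of Shallit and Wang. For fixed $k\ge2$ and distinct letters,
$$A(a_1^n\cdots a_k^n)=(k+o(1))\,n^{1-1/k}.$$
For the upper bound, label the $i$th cycle $a_i$, put its connecting edge before it with the same label, and add a dead state. For the lower bound, every heavy interval reads a constant word, so $\ell_i\le n+1$. By Lemma 2, the conclusion of Lemma 3 holds with right-hand side $(n+1)\ln(n+1)$, and we argue as in Theorem 4.

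## 5 Maximal words

The word $0^{n-1}1$ is far from maximal. For maximal words, emergent simplicity ends much sooner.

**Theorem 7.** If $w$ is maximal of length $n$, then
$$A_N(w^2)>\frac n2,\qquad A_N(w^3)\ge\frac{3n-1}4,\qquad A_N(w^k)=n\quad(k\ge4).$$

*Proof.* The first inequality holds because $A_N(w^2)\ge A_N(w)$.

Suppose that a rigid walk for $w^k$ has $q<n$ states. Each of its $k$ subwalks on the time intervals $[(j-1)n,jn]$ uses at least $(n+1)/2$ states. We count the pairs consisting of a state and one of these subwalks that visits it.

The light states contribute at most two pairs each, plus at most $k-1$ in total for the times shared by two subwalks.

A heavy cycle $C_i$ contributes at most $2c_i$ pairs. This is clear if $I_i$ meets at most two subwalks. Otherwise $I_i$ contains a whole subwalk, together with $a$ earlier and $a'$ later times, where $a+a'\le c_i-2$ by (1). Its contribution is then at most $c_i+(a+1)+(a'+1)\le2c_i$.

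Hence $k(n+1)/2\le2q+k-1$. For $k=3$ this gives $q\ge(3n-1)/4$. For $k\ge4$ it gives $q\ge n-1/2$, contradicting $q<n$. ∎

**Theorem 8.** For every $\varepsilon>0$ there are arbitrarily long maximal words $w\in\{0,1\}^*$ with
$$A_N(w^2)\le(1/2+\varepsilon)|w|\qquad\text{and}\qquad A_N(w^3)\le(3/4+\varepsilon)|w|.$$

Apart from short gaps, our word has the form $u_{r-1}\cdots u_0\,v^e\,u_0\cdots u_{r-1}$, where $v^e$ takes up just under half of the length. We choose the distances between matching blocks so that a rigid walk for $w$ can merge few of the pairs. In a power of $w$, further distances are available, and all blocks can be merged in pairs. The way we spread the distances over many levels of divisibility was suggested by the use of multiplicative Følner sets in [3].

**The word.** Fix an integer $K\ge10$ and the constants
$$F=(K^2)!,\quad M=F^K,\quad r=4MK^4,\quad \rho=2r(1-5/K),\quad Q=50r^2.$$
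Let $G\to\infty$, and put
$$P=G!,\quad d=PQ^3,\quad h=dM,\quad s=h-h/K,\quad n=(2r+\rho)h+1.$$
Thus $P,d,h,s$ are all $\Theta(n)$, and $n\equiv1\pmod d$.

For $0\le i<r$, the *type* of $i$ is $\tau(i)=i\bmod K$. Let
$$D_i=(\rho+2i+1)h+dF^{\tau(i)}.$$
The *blocks* $U_i,U_i'$ and the *run* $R$ are the following intervals of positions:
$$U_i=(r-1-i)h+[0,s),\qquad U_i'=U_i+D_i,\qquad R=[rh,(r+\rho)h).$$
They occur in the order $U_{r-1},\dots,U_0,R,U_0',\dots,U_{r-1}'$, separated by gaps of length at least $d$.

Choose $w\in\{0,1\}^n$ uniformly at random subject to two conditions: $w$ reads the same word on $U_i$ as on $U_i'$ for every $i$, and $w$ has period $P$ on $R$.

**Lemma 5.** The probability that $w$ is maximal tends to $1$ as $G\to\infty$.

We prove this in the Appendix.

**Lemma 6.** For large $G$, every such $w$ satisfies
$$A_N(w^2)\le(2r+2r/K+4)h,\qquad A_N(w^3)\le(3r+r/K+6)h.$$

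*Proof.* Let $k\in\{2,3\}$ and start with the path reading $w^k$. Wind the $i$th copy of the run around a cycle of length $c_i=h+PQ^{i-1}\le2h$. This respects the labels because $P\mid c_i$. Then glue the following pairs of equally labeled subpaths.

- For $k=2$, glue $U_i$ to $U_i'+n$, and $U_i'$ to $U_i+n$, for all $i$.
- For $k=3$, glue $U_i$ to $U_i'+2n$ for all $i$. Also glue the $2rh$ states strictly between the first two runs to those strictly between the last two.

Outside the runs there were $2krh+1$ states, and each gluing of two blocks saves $s+1$. This gives the stated bounds. It remains to prove rigidity.

The glued pairs are nested. They form paths $E_1,\dots,E_m$, numbered from the outside in, each of length at least $h/2$. The time shifts $H_1>\dots>H_m$ between the members of these pairs are
$$\begin{aligned}
k=2:&\quad n+D_{r-1},\ \dots,\ n+D_0,\ n-D_0,\ \dots,\ n-D_{r-1};\\
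k=3:&\quad 2n+D_{r-1},\ \dots,\ 2n+D_0,\ n.
\end{aligned}$$
Connecting paths lead from $E_j$ to $E_{j+1}$, from $E_{j+1}$ to $E_j$, from $E_m$ to itself, and from $E_1$ to the final state. The wound cycles lie on connecting paths.

Consider any accepting walk of length $kn$. For $j<m$, let $y_j$ count its passages from $E_j$ to $E_{j+1}$. It makes equally many passages back. Let $y_m$ count its passages from $E_m$ to itself. Let $z_i$ be the sum, over its passages through the $i$th wound cycle, of the number of turns minus the number made by the intended walk. With $H_{m+1}=0$, comparing lengths gives
$$\sum_{j=1}^m(y_j-1)(H_j-H_{j+1})+\sum_{i=1}^kz_ic_i=0.\tag{3}$$
Since $kn\le12rh$, we have $y_j\le24r$, and the walk makes at most $12r$ turns in all. An intended passage makes at most $2r$ turns. Hence $|z_i|\le48r^2<Q$.

The differences $H_j-H_{j+1}$ are divisible by $d$, except for the last one when $k=2$ and the last two when $k=3$. These are congruent to $1$ modulo $d$. Let $z_0$ be the sum of $y_j-1$ over the exceptional $j$. Then $|z_0|<P$ for large $G$, and (3) gives
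$$z_0+\sum_{i=1}^kz_iPQ^{i-1}\equiv0\pmod{PQ^3}.$$
It follows successively that $z_0=z_1=\dots=z_k=0$.

For $j>1$, if $y_j\ge1$ then $y_{j-1}\ge1$. So if $y_m\ge1$, equation (3) forces every $y_j=1$, and we have the intended walk. If $y_m=0$, then $z_0=0$ forces $k=3$ and $y_{m-1}=2$. The left side of (3) is then at least $(n+D_0)-n>0$, a contradiction. ∎

*Proof of Theorem 8.* We have $n>(4-10/K)rh$. Choose $K$ large in terms of $\varepsilon$, and apply Lemmas 5 and 6 as $G\to\infty$. ∎

**Conclusion and future work.** For primitive words, the exponent at which the cycle must be optimal is governed by the equation $k^k=n$. For maximal words it is $4$. Theorem 4 leaves out finitely many pairs $(n,k)$, and we do not know whether its inequality holds for all of them. It would also be interesting to find a short maximal word with $A_N(w^3)<|w|$, and to determine the thresholds for the exact-acceptance complexity $A_{Ne}$ of [7], which our lower bounds do not cover.

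## Appendix

We prove Lemma 5. This requires some structure for the light states, in the spirit of the trees of cycles in [1].

An *arc* of a rigid walk is a pair of times $t<t'$ at which the same light state is visited. Its *closed walk* is the part of the walk between these times. A *band* is a maximal sequence of arcs $(t+j,t'+j)$, $0\le j\le e$. Its *sides* are the time intervals $[t,t+e]$ and $[t',t'+e]$. The walk reads the same word of length $e$ on both sides. No time belongs to two arcs, so all sides are disjoint.

**Lemma 7.** In a rigid walk of length $n$:

- (a) arcs of different bands do not cross, so the bands form a forest under nesting;
- (b) there are at most $\log_2(n+1)$ leaves in this forest, and at most $\log_2(n+1)$ heavy cycles;
- (c) if $C_i$ is heavy, no closed walk through a light state has length dividing $2c_i$;
- (d) if $G!$ divides some $c_i$, there are at most $n/G$ bands.

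*Proof.* (a) Let $(t,t')$ and $(u,u')$ be arcs with $t<u<t'<u'$. Exchanging the subwalks on $[t,u]$ and $[t',u']$ must leave the walk unchanged. The state of the second arc is then visited at time $t+u'-t'<u'$, so this time is $u$, and the two subwalks are equal. Their states are light, since each is visited twice in an interval that contains the light visit at time $u$. So both arcs belong to one band.

(b) Choose one arc from each leaf. Their closed walks occupy disjoint time intervals. Their lengths have distinct subset sums, since otherwise we could delete some of these closed walks and double others. The sums lie in $[0,n]$, which gives the first bound. The second follows from Lemma 2.

(c) Otherwise we could replace two turns of $C_i$ by copies of that closed walk.

(d) Choose one arc from each band. From its closed walk, delete the closed walks chosen for its children. What remains is a nonempty closed walk through a light state, so it has length greater than $G$ by (c). These remainders use disjoint sets of positions. ∎

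Now consider a rigid walk for the word $w$ of Section 5. Call $i$ *used* if $(t,t+D_i)$ is an arc for some $t\in U_i$.

**Lemma 8.** At most $2r/K$ indices are used.

*Proof.* Choose such an arc for each used index. These arcs are nested, with larger indices outside. For used $j<i'<i$, delete the closed walk of $i'$ from that of $i$. This leaves a closed walk of length $D_i-D_{i'}$ that avoids the state of arc $j$. Consequently $D_j$ is not a nonnegative integer combination of such differences. If it were, we could delete the closed walk of $j$ and insert these closed walks instead.

Divide $[0,r)$ into windows of $K^2$ consecutive indices. Call a window *rich* if it has more than $K$ used indices. A rich window has two used indices of the same type. Each type occurs only $K$ times in it, so it also has a used type $\tau'$ greater than its least used type $\tau$. We obtain two differences $de_1$ and $de_2$ with
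$$e_1=2Mv,\qquad e_2=|2Mv'+F^{\tau'}-F^\tau|,\qquad 0<v,|v'|<K^2.$$
Both $e_1$ and $e_2$ are multiples of $F^\tau$. Every prime factor of $e_1$ divides $F$, whereas $e_2/F^\tau\equiv\pm1\pmod F$. So $\gcd(e_1,e_2)=F^\tau$.

Every multiple of $F^\tau$ that is at least $e_1e_2$ is therefore a nonnegative integer combination of $e_1$ and $e_2$. For every $j$ we have $D_j/d\ge rM=4M^2K^4\ge e_1e_2$. Hence no earlier window has a used index of type $\tau$.

Distinct rich windows thus have distinct least used types, so there are at most $K$ of them. The number of used indices is at most $K^3+r/K\le2r/K$. ∎

Call two distinct positions *tied* if the conditions defining $w$ force their letters to agree. Their distance is then a multiple of $P$. The classes of tied positions, together with the remaining single positions, carry independent fair bits. Let $L=\lceil6\log_2n\rceil$. For an interval $V$, write $w[V]$ for the factor on $V$, read from left to right.

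A *pattern* is a noncrossing family of at most $n/G$ pairs of time intervals. All its intervals are disjoint, and paired intervals have equal length. The pattern *prescribes* the equations $w_t=w_{t'}$ saying that paired intervals read the same word.

**Lemma 9.** With probability tending to $1$, the word $w$ has the following properties.

- (i) If $t\ne t'$ and $w_{t+j}=w_{t'+j}$ for $0\le j<L$, then $t+j$ is tied to $t'+j$ for some such $j$.
- (ii) No pattern satisfied by $w$ prescribes $h$ or more equations between untied block positions.
- (iii) Let $Y\subseteq U_i$ be an interval of $\lceil\sqrt n\rceil$ positions, and let $\sigma$ be an integer with $\sigma-Y\subseteq[0,n)\setminus Y$. Then there is a $t$ with $[t-2L,t+2L]\subseteq Y$ such that $w[V]\ne w[\sigma-V]$ for every interval $V$ with $|V|<L$ that meets $\{t-1,t,t+1\}$.

*Proof.* Suppose that each of $e$ equations equates two different independent fair bits, and that no bit occurs in more than two equations. Then all of them hold with probability at most $2^{-e/2}$, because a spanning forest of their graph contains at least half of them.

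For (i), this bounds the probability of failure at a given $t,t'$ by $n^{-3}$.

For (ii), a pattern is determined by the endpoints of its intervals and a word of brackets. As $G\to\infty$, there are $2^{o(n)}$ patterns. Each offending pattern is satisfied with probability at most $2^{-h/2}$, and $h=\Theta(n)$.

For (iii), fix $Y$ and $\sigma$. Take a subinterval $Y'$ of length at least $\sqrt n/3$ lying strictly on one side of $(\sigma-D_i)/2$. No position of $Y'$ is tied to one of $\sigma-Y'$. Since $|Y'|<P$, all letters on these two intervals are independent.

Fix $t$ with $[t-2L,t+2L]\subseteq Y'$. With probability $2^{-18}$, we have $w_{t+j}=0$ and $w_{\sigma-t-j}=1$ for all $|j|\le4$. Condition on this event, and let $V$ be as in (iii), with $|V|=e$. If $e\le4$, then $w[V]\ne w[\sigma-V]$. If $e\ge5$, equality has conditional probability at most $2^{-e}$. There are $e+2$ such intervals of length $e$, and
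$$\sum_{e\ge5}(e+2)2^{-e}=\frac12.$$
So $t$ has the required property with probability at least $2^{-19}$.

These events are independent for values of $t$ spaced $5L$ apart. Hence (iii) fails for $Y,\sigma$ with probability at most $\exp(-\Omega(\sqrt n/L))$. There are $O(n^2)$ choices of $Y$ and $\sigma$. ∎

**Proof of Lemma 5.** Let $G$ be large and let $w$ satisfy (i)–(iii). Suppose that a rigid walk for $w$ has $q\le n/2$ states. Some state is visited at least three times, so there is a heavy cycle.

Call a heavy interval *long* if it has more than $2L$ elements. Suppose that a long interval has cycle length $c$. Let $Z$ be the interval of those $t$ for which positions $t$ and $t+c$ are both read during it. Then $|Z|\ge\max\{L,c\}$. By (i), any $L$ consecutive elements of $Z$ include a $t$ tied to $t+c$. If $c=D_i$, this gives $|Z|\le s+2L<c$, which is impossible. So the ties lie in $R$. It follows that $P\mid c$, and that the long interval lies within distance $L$ of $R$ and meets no block.

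By Lemma 7(b), the heavy intervals that are not long contain $O(\log^2n)$ times altogether.

*Case 1: some heavy interval is long.* By Lemma 7(a) and (d), the bands form a pattern. Consider the $2rs$ times whose indices lie in blocks. All but $O(\log^2n)$ of them are visits to light states. Among the arcs joining two of these times:

- at most $n/G$ are last in their band;
- at most $2rs/K$ join tied positions, by Lemma 8;
- fewer than $h$ remain, by (ii).

Therefore
$$q\ge2rs(1-1/K)-h-o(n)\ge(2r-4r/K-1)h-o(n).$$
This exceeds $n/2=(2r-5r/K)h+1/2$, a contradiction.

*Case 2: no heavy interval is long.* Let $q_1$ and $q_2$ count the light states visited once and twice. From
$$2(q_1+q_2)\le n<q_1+2q_2+\sum\ell_i$$
we get $q_1<\sum\ell_i=O(\log^2n)$. So only $O(\log^2n)$ times belong to no arc.

Link a band to a child if both sides of the child are adjacent to the corresponding sides of the parent. Call a maximal linked chain a *ladder*. The innermost band of a ladder is a leaf, or has several children, or has a time between it and its only child that belongs to no arc. By Lemma 7(b), there are $O(\log^2n)$ ladders.

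The left sides of a ladder fill one time interval, and its right sides fill another. We call these its halves. A single reflection exchanges the two sides of every band in the ladder.

By Lemma 8, some $i$ is unused. Since $|U_i|=\Theta(n)$, some interval $Y\subseteq U_i$ of $\lceil\sqrt n\rceil$ positions is read within one half of a ladder. Let $t\mapsto\sigma-t$ be the action of that ladder's reflection on positions, and take $t$ from (iii).

At least one of the positions $t-1,t,t+1$ is read inside a side of a band. Otherwise the times $t$ and $t+1$ would each form a whole side. Their states would then form a closed walk of length $2$, contrary to Lemma 7(c).

Let $V$ be the set of positions read inside that side. Then $w[V]=w[\sigma-V]$, so $|V|\ge L$ by (iii). Thus $V$ contains $L$ consecutive positions of $Y$. By (i), one of them is tied to the corresponding position on the other side. This makes $i$ used, a contradiction.

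Hence $A_N(w)>n/2$, and $w$ is maximal by Theorem 1. ∎
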